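# On minimax-optimal policy refinement for approximate bisimulation abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate bisimulation abstraction replaces a Markov Decision Process (MDP) with a smaller one, whose solution must then be refined into a policy. For abstraction error $\epsilon_B$ and discount factor $\gamma$, Tercan and Ozay bounded the suboptimality of the "naive" refinement by $2\epsilon_B/(1-\gamma)^3$, and that of the "smart" refinement by $\gamma$ times this. We give refinements of the same abstract MDP for which one factor $1/(1-\gamma)$ in both bounds is replaced by
$$\kappa=\min\Big\{K,\ 1+\sqrt{2(1-\gamma)\sigma/\epsilon_B},\ \tfrac1{1-\gamma}\Big\},$$
where $K$ is the number of abstract states and $\sigma$ is the span of the abstract optimal value function. The policies are stationary and deterministic. They are greedy for a corrected value function, computed from the abstract MDP and $\epsilon_B$ alone. A correction is necessary: the original refinements come arbitrarily close to their cubic bounds with only four abstract states. Up to a universal constant, all three terms of $\kappa$ are optimal among stationary refinements with the same information. For long horizons, the linear dependence on $K$ is also optimal for policies that learn from their trajectory.

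## 1 Introduction

State aggregation makes planning tractable by merging similar states. The bisimulation metric of [5] measures this similarity and controls the resulting error in the optimal value function. Tercan and Ozay [12] studied the error in the policy. They considered two ways of lifting the abstract solution to the original MDP and proved suboptimality bounds of order $\epsilon_B/(1-\gamma)^3$ for both. The same order follows from the analysis of approximate $Q^*$-abstractions in [1] and from the transfer and aggregation bounds of [11].

It is known that aggregation with fixed weights can waste a factor of the horizon [13]. This factor has been recovered, under various performance criteria, by reweighting states with an invariant distribution [13], by planning against the worst state of each cluster [9], by optimistic $Q$-learning [4], and by policy gradient [10]. In formal verification, policies are refined by coupling the abstract and original transition kernels [7]. All of these methods return to the original MDP for more information. They leave open whether the factor can be recovered from the abstract MDP itself.

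In this paper, we answer this question up to a universal constant for stationary policies. The abstract MDP yields a lower estimate of the bisimulation distances in every MDP it could have come from. We use this estimate to regularize the abstract value function before acting greedily. The resulting guarantee is $2\kappa\epsilon_B/(1-\gamma)^2$ (Theorem 2). It is never worse than that of [12], and for a fixed number of abstract states it is quadratic rather than cubic in the horizon.

We then prove three lower bounds. The first shows that the bounds of [12] are exact for their policies, so any improvement must change the policy. The second matches Theorem 2 in all parameters. The third shows that memory does not remove the dependence on $K$.

## 2 Preliminaries

Let $\mathrm M=(\mathcal S,\mathcal A,\mathrm P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. A surjection $\phi:\mathcal S\to\mathcal S_\phi$ partitions $\mathcal S$ into $K=|\mathcal S_\phi|$ clusters. The abstract MDP $\mathrm M_\phi$ has
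$$r_\phi(z,a)=\frac1{|\phi^{-1}(z)|}\sum_{s\in\phi^{-1}(z)}r(s,a),\qquad \mathrm P_\phi(z'|z,a)=\frac1{|\phi^{-1}(z)|}\sum_{s\in\phi^{-1}(z)}\mathrm P(\phi^{-1}(z')|s,a).\tag{1}$$
The optimal value functions are $V^*$ and $V^*_\phi$, and $\sigma=\max V^*_\phi-\min V^*_\phi$.

For $f:\mathcal S\to\mathbb R$, let $Q_f(s,a)=r(s,a)+\gamma\sum_{s'}\mathrm P(s'|s,a)f(s')$. The Bellman operators are $Tf(s)=\max_aQ_f(s,a)$ and $T^\pi f(s)=Q_f(s,\pi(s))$. We write $Q^\phi_U$ and $T_\phi$ for their analogues in $\mathrm M_\phi$. By (1), $Q^\phi_U(z,a)$ is the average of $Q_{U\circ\phi}(\cdot,a)$ over the cluster $z$. If $L$ is any of these Bellman operators and $V$ is its fixed point, then iterating $L$ gives
$$Lf\ge f-C\quad\Longrightarrow\quad V\ge f-CH\qquad\text{for every constant }C.\tag{2}$$

For a nonnegative cost $e$, not necessarily a metric, let $W_e(\mu,\mu')$ be the least expected cost of a coupling of $\mu$ and $\mu'$. It is monotone in $e$ and 1-Lipschitz in $e$ for the supremum norm. Integrating against an optimal coupling gives
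$$f(y)-g(x)\le e(x,y)+\lambda\ \ \forall x,y\quad\Longrightarrow\quad\mathbb E_{\mu'}f-\mathbb E_\mu g\le W_e(\mu,\mu')+\lambda.\tag{3}$$

**Definition 1.** *The bisimulation metric $D$ is the unique solution of*
$$D(s,t)=\max_a\Big\{|r(s,a)-r(t,a)|+\gamma W_D\big(\mathrm P(\cdot|s,a),\mathrm P(\cdot|t,a)\big)\Big\}.\tag{4}$$

By [5], $D$ is a pseudometric and $|V^*(s)-V^*(t)|\le D(s,t)$. The normalized metric used in [12] is $d_{\rm fix}=(1-\gamma)D$.

**Definition 2.** *For $\epsilon_B>0$, the map $\phi$ is an $\epsilon_B$-approximate bisimulation abstraction if every cluster has $d_{\rm fix}$-diameter at most $\epsilon_B$. Equivalently, every cluster has $D$-diameter at most*
$$\delta=\epsilon_B/(1-\gamma).$$

From now on, $\phi$ is such an abstraction. Equations (3) and (4) imply
$$|f(s)-f(t)|\le D(s,t)+\lambda\ \ \forall s,t\quad\Longrightarrow\quad|Q_f(s,a)-Q_f(t,a)|\le D(s,t)+\gamma\lambda\ \ \forall s,t,a.\tag{5}$$

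**Remark 1.** We need one side of the value bound of [5], namely
$$V^*\le V^*_\phi\circ\phi+\delta H.\tag{6}$$
To check it, let $U(z)=\max_{s\in\phi^{-1}(z)}V^*(s)$, and let $a$ be optimal at a maximizing state. By (5), $Q_{V^*}(t,a)\ge U(z)-\delta$ throughout the cluster $z$. Since $U\circ\phi\ge V^*$, averaging gives $T_\phi U\ge U-\delta$. Now apply (2).

## 3 Comparing Abstract and Original Distances

Although $V^*$ is 1-Lipschitz for $D$, the function $V^*_\phi\circ\phi$ need not be. Exactly bisimilar states in different clusters can have abstract values almost $2\delta H$ apart, and a greedy policy may pay for this spurious gain at every step. We would like to restore the Lipschitz property, but $\mathrm M_\phi$ does not determine $D$. In this section, we construct a substitute.

For a nonnegative cost $e$ on pairs of clusters, let
$$F_\phi(e)(z,y)=\max_a\Big\{|r_\phi(z,a)-r_\phi(y,a)|+\gamma W_e\big(\mathrm P_\phi(\cdot|z,a),\mathrm P_\phi(\cdot|y,a)\big)\Big\}.$$

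**Definition 3.** *The slack distance $E$ is the unique fixed point of the $\gamma$-contraction*
$$e\longmapsto\max\{F_\phi(e)-2\delta,\ 0\}.\tag{7}$$
*For $\lambda\ge0$, the $\lambda$-envelope of $V^*_\phi$ is*
$$U_\lambda(z)=\max\Big\{V^*_\phi(z_m)-\sum_{i=1}^m\big(E(z_{i-1},z_i)+\lambda\big)\ :\ m\ge0,\ z_0=z,\ z_1,\dots,z_m\in\mathcal S_\phi\Big\}.\tag{8}$$

Deleting a cycle from a chain does not decrease its objective, so the maximum is attained. Let $m_\lambda$ be the least integer such that every $z$ has a maximizing chain with at most $m_\lambda$ links.

A per-step slack also appears in the $\epsilon$-bisimulation relations of [3], and (8) is a variant of McShane's Lipschitz extension formula [8]. Because of the slack, $E$ need not satisfy the triangle inequality. This is why (8) uses chains, and their length is what enters our bounds. The first lemma below says that $E$ never overestimates a distance in the original MDP. The second says that each link of a chain costs at most $2\delta$ in Bellman residual.

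**Lemma 1.** *For all $s,t\in\mathcal S$, $E(\phi(s),\phi(t))\le D(s,t)$.*

**Lemma 2.** *For every $\lambda\ge0$,*
$$U_\lambda\ge V^*_\phi,\qquad|U_\lambda(\phi(s))-U_\lambda(\phi(t))|\le D(s,t)+\lambda\ \ \forall s,t,\qquad T_\phi U_\lambda\ge U_\lambda-2m_\lambda\delta.$$
*Moreover, $m_\lambda\le K-1$ always, $m_\lambda\le\sigma/\lambda$ for $\lambda>0$, and $m_\lambda=0$ for $\lambda=2\delta H$.*

**Proof of Lemma 1** Call a nonnegative cost $e$ *dominated* if $e(\phi(s),\phi(t))\le D(s,t)$ for all $s,t$. We claim that every dominated $e$ satisfies
$$F_\phi(e)(\phi(s),\phi(t))\le D(s,t)+2\delta\qquad\forall s,t.\tag{9}$$

Fix an action $a$. Draw $\bar s$ and $\bar t$ independently and uniformly from the clusters $z=\phi(s)$ and $y=\phi(t)$. Then draw $(s',t')$ from a $D$-optimal coupling of $\mathrm P(\cdot|\bar s,a)$ and $\mathrm P(\cdot|\bar t,a)$. By (1), the pair $(\phi(s'),\phi(t'))$ couples $\mathrm P_\phi(\cdot|z,a)$ and $\mathrm P_\phi(\cdot|y,a)$. Hence the term of $F_\phi(e)(z,y)$ for action $a$ is at most
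$$\mathbb E\big[|r(\bar s,a)-r(\bar t,a)|+\gamma D(s',t')\big]\le\mathbb E\,D(\bar s,\bar t)\le D(s,t)+2\delta,$$
by (4) and the triangle inequality. This proves (9).

It follows that the map (7) preserves domination. The zero cost is dominated, and its iterates converge to $E$. □

**Proof of Lemma 2** The chain with no links gives $U_\lambda\ge V^*_\phi$. Prepending $z$ to a maximizing chain for $y$ gives $U_\lambda(y)-U_\lambda(z)\le E(z,y)+\lambda$. Applying Lemma 1 in both orders yields the second inequality.

For the third, define $\Gamma U(z)=\max_y\{U(y)-E(z,y)\}$. This operator is monotone and commutes with adding constants. Since $U(y')-\Gamma U(z')\le E(z',y')$ for all $z',y'$, Equations (3) and (7) give
$$Q^\phi_U(y,a)-Q^\phi_{\Gamma U}(z,a)\le F_\phi(E)(z,y)\le E(z,y)+2\delta.$$
Rearranging and maximizing over $a$ and $y$, we obtain
$$T_\phi\Gamma U\ge\Gamma T_\phi U-2\delta.\tag{10}$$
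Starting from $T_\phi V^*_\phi=V^*_\phi$, induction on $m$ gives
$$T_\phi\Gamma^mV^*_\phi\ge\Gamma^mV^*_\phi-2m\delta.\tag{11}$$
By definition, $U_\lambda=\max_{0\le m\le m_\lambda}(\Gamma^mV^*_\phi-m\lambda)$. For each such $m$,
$$T_\phi U_\lambda\ge T_\phi\Gamma^mV^*_\phi-\gamma m\lambda\ge(\Gamma^mV^*_\phi-m\lambda)-2m_\lambda\delta.$$
Maximizing over $m$ proves the third inequality.

It remains to bound $m_\lambda$. A chain without repetitions has at most $K-1$ links. A maximizing chain satisfies $V^*_\phi(z_m)-m\lambda\ge V^*_\phi(z_0)$, so $m\lambda\le\sigma$. Finally, (11) and (2) give $\Gamma^mV^*_\phi\le V^*_\phi+2m\delta H$. Thus the chain with no links is maximizing when $\lambda=2\delta H$. □

## 4 Suboptimality Bounds for Envelope Refinement

Any $U:\mathcal S_\phi\to\mathbb R$ defines a naive and a smart policy, with ties broken arbitrarily:
$$\pi_{U,N}(s)\in\arg\max_aQ^\phi_U(\phi(s),a),\qquad\pi_{U,S}(s)\in\arg\max_aQ_{U\circ\phi}(s,a).$$
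The naive policy is a table with one action per cluster. The smart policy also consults the original model at the current state. Taking $U=V^*_\phi$ gives the policies $\pi_{\phi,N}$ and $\pi_{\phi,S}$ of Tercan and Ozay, whose guarantee is as follows.

**Theorem 1.** [12, Theorem 2] *For every $\epsilon_B$-approximate bisimulation abstraction,*
$$\|V^*-V^{\pi_{\phi,N}}\|_\infty\le\frac{2\epsilon_B}{(1-\gamma)^3},\qquad\|V^*-V^{\pi_{\phi,S}}\|_\infty\le\frac{2\gamma\epsilon_B}{(1-\gamma)^3}.$$

Our main result uses the envelope in place of $V^*_\phi$.

**Theorem 2.** *Let $\phi$ be an $\epsilon_B$-approximate bisimulation abstraction of $\mathrm M$, and let*
$$\kappa=\kappa(K,\sigma)=\min\Big\{K,\ 1+\sqrt{2\sigma/\delta},\ H\Big\}.\tag{12}$$
*Take $\lambda=0$, $\sqrt{2\delta\sigma}$ or $2\delta H$, according as the first, second or third term attains the minimum. Then $U=U_\lambda$ depends only on $\mathrm M_\phi$ and $\epsilon_B$, and*
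$$\|V^*-V^{\pi_{U,N}}\|_\infty\le\frac{2\kappa\,\epsilon_B}{(1-\gamma)^2},\qquad\|V^*-V^{\pi_{U,S}}\|_\infty\le\frac{2\gamma\kappa\,\epsilon_B}{(1-\gamma)^2}.\tag{13}$$

The proof converts the properties in Lemma 2 into a policy guarantee. This step uses the familiar principle that Lipschitz value functions tolerate Wasserstein errors in the model (see, e.g., [6]).

**Lemma 3.** *Let $\lambda,\eta\ge0$. Suppose that $U\ge V^*_\phi$, that $T_\phi U\ge U-\eta$, and that $|U(\phi(s))-U(\phi(t))|\le D(s,t)+\lambda$ for all $s,t$. Then $\pi_{U,N}$ has suboptimality at most $(2\delta+\eta+\gamma\lambda)H$, and $\pi_{U,S}$ has suboptimality at most $\gamma$ times this.*

**Proof of Lemma 3** Put $f=U\circ\phi$ and $C=\delta+\eta+\gamma\lambda$. By (5), $Q_f(\cdot,a)$ varies by at most $\delta+\gamma\lambda$ on each cluster. Its cluster average is $Q^\phi_U$, so
$$T^{\pi_{U,N}}f(s)\ge T_\phi U(\phi(s))-\delta-\gamma\lambda\ge f(s)-C.$$
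Also $T^{\pi_{U,S}}f=Tf\ge T^{\pi_{U,N}}f$. By (2), both policies therefore satisfy $V^\pi\ge f-CH$. Equation (6) gives $f\ge V^*-\delta H$, which proves the first claim.

For $\pi=\pi_{U,S}$, one more Bellman step gives
$$V^\pi=T^\pi V^\pi\ge T^\pi f-\gamma CH=Tf-\gamma CH\ge V^*-\gamma(C+\delta)H.\qquad\square$$

**Proof of Theorem 2** By Lemma 2, we may apply Lemma 3 with $\eta=2m_\lambda\delta$. Since $\delta H=\epsilon_B/(1-\gamma)^2$, it suffices to show that
$$B:=2\delta(1+m_\lambda)+\gamma\lambda\le2\delta\kappa.$$

- In the first case, $\lambda=0$ and $m_\lambda\le K-1$, so $B\le2\delta K$.
- In the second case with $\sigma>0$, we have $B\le2\delta+2\delta\sigma/\lambda+\lambda=2\delta(1+\sqrt{2\sigma/\delta})$. If $\sigma=0$, then $\lambda=0$ and the chain with no links is maximizing, so $B=2\delta$.
- In the third case, $m_\lambda=0$, so $B=2\delta(1+\gamma H)=2\delta H$. □

**Remark 2.** The bounds (13) are strictly smaller than those of Theorem 1 exactly when $K<H$ or $\sigma<\delta(H-1)^2/2$. Theorem 1 improves on the trivial bound $H$ for the naive policy only when $\epsilon_B<(1-\gamma)^2/2$. Theorem 2 also does so whenever $\epsilon_B<(1-\gamma)/(2K)$.

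**Remark 3.** The cost of computing $U_\lambda$ does not depend on $|\mathcal S|$. Each iteration of (7) solves $K^2|\mathcal A|$ transport problems on $K$ points, and (8) is a shortest-path problem. The proofs also never use the uniformity of the weights in (1). Theorem 2 holds for any probability weights on the clusters, even unknown and action-dependent ones.

**Remark 4.** If the distances $\rho(z,y)=D(s_z,s_y)$ between one representative $s_z$ of each cluster are also available, then $\kappa$ can be replaced by 4. Take $U(z)=\max_y\{V^*_\phi(y)-\rho(z,y)\}\ge V^*_\phi(z)$. This function is 1-Lipschitz for $\rho$, and $\rho(\phi(s),\phi(t))\le D(s,t)+2\delta$. The cost $e=\max\{\rho-2\delta,0\}$ is thus dominated, so (9) gives $F_\phi(\rho)\le F_\phi(e)+2\delta\le\rho+4\delta$. The argument for (10) then gives $T_\phi U\ge U-4\delta$, and Lemma 3 applies with $\lambda=2\delta$ and $\eta=4\delta$.

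### 4.1 Lower Bounds and Discussion

We now ask whether the correction is needed and whether another one could do better. A *local refinement* is any rule that returns a distribution over actions given $\phi$, $\mathrm M_\phi$, $\epsilon_B$, the current state $s$, and the one-step model $r(s,\cdot),\mathrm P(\cdot|s,\cdot)$. The policies in Theorems 1 and 2 are local refinements.

**Theorem 3.** *Let $\epsilon_B\le(1-\gamma)^2/4$. Over two-action MDPs with an $\epsilon_B$-approximate bisimulation abstraction having four clusters, the suprema of the suboptimalities of $\pi_{\phi,N}$ and $\pi_{\phi,S}$ equal the bounds of Theorem 1.*

**Theorem 4.** *Let $\gamma^2\ge1/2$, $\delta\le1$, $\bar K\ge24$ and $\bar\sigma\ge3\delta$. For every local refinement, there is a two-action MDP with an $\epsilon_B$-approximate bisimulation abstraction such that $K\le\bar K$, $\sigma\le\bar\sigma$, every cluster has at most two states, and the refined policy $\pi$ satisfies*
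$$\|V^*-V^\pi\|_\infty\ge\frac1{7200}\min\Big\{\frac{\kappa(\bar K,\bar\sigma)\,\epsilon_B}{(1-\gamma)^2},\ \frac1{1-\gamma}\Big\}.$$

No policy loses more than $1/(1-\gamma)$. Theorems 2 and 4 therefore determine the minimax suboptimality of local refinement up to a universal constant in this parameter range.

**Theorem 5.** *Let $k\ge1$ be an integer, $H\ge\max\{2,k^2\}$ and $\delta\le1/(72k)$. There are two MDPs on the same states and actions, with the same $\epsilon_B$-approximate bisimulation abstraction and the same abstract MDP on $K=1728k$ clusters, such that the following holds. Every randomized policy that depends on the history of states, actions and rewards has suboptimality at least $k\epsilon_B/(48(1-\gamma)^2)$ in one of them.*

The three constructions share a device. We divide the states into *core* states and *decoys*, and assign each state a *type*, which is a state of an auxiliary base MDP.

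**Lemma 4.** *Suppose that all transitions end in core states, and that each core state has the rewards of its type. Suppose also that, from every state and under every action, the type evolves according to the base MDP. Then any two states $s,t$ of the same type satisfy $D(s,t)=\max_a|r(s,a)-r(t,a)|$.*

**Proof of Lemma 4** Let $D_0$ be the largest distance between core states of equal type. Under each action, the successors of two states of equal type can be coupled to be core states of equal type. The transport term in (4) is then at most $\gamma D_0$. Applied to core states, this gives $D_0\le\gamma D_0$, so $D_0=0$. The transport term thus vanishes for every pair of equal type. □

**Proof of Theorem 3** As in the standard examples for approximate value iteration (see [13]), we draw the greedy policy into a costly self-loop. Fix $0<\Delta<2\delta H\le1/2$. There are four core states $s_1,s_2,u_+,u_-$, and each forms a cluster with $N$ identical decoys. The table lists the reward minus $1/2$, followed by the next state.

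| State | wait | leave |
|---|---|---|
| $u_\pm$ | $0;\ u_\pm$ | $0;\ u_\pm$ |
| $s_i$ | $-\Delta;\ s_i$ | $0;\ u_-$ |
| decoy of $u_\pm$ | $\pm\delta;\ u_\pm$ | $\pm\delta;\ u_\pm$ |
| decoy of $s_1$ | $-\Delta;\ s_1$ | $\delta;\ u_+$ |
| decoy of $s_2$ | $\delta-\Delta;\ s_1$ | $-\delta;\ u_-$ |

All rewards lie in $[0,1]$. Give $s_1,s_2$ and their decoys one type, and the remaining states another. By Lemma 4, each cluster has diameter at most $\delta$.

As $N\to\infty$, the abstract model converges to that of the decoys, and so do its values. After subtracting $H/2$, the limiting abstract values are $\pm\delta H$ at $\phi(u_\pm)$ and $\delta H$ at $\phi(s_1)$.

At $s_2$, the naive scores of waiting and leaving tend to $\delta H-\Delta$ and $-\delta H$. Hence $\pi_{\phi,N}$ waits for large $N$. At $s_1$, the smart scores tend to $\gamma\delta H-\Delta$ and $-\gamma\delta H$. Hence $\pi_{\phi,S}$ waits for large $N$ if $\Delta<2\gamma\delta H$. Waiting forever loses $\Delta H$. Letting $\Delta$ increase to $2\delta H$ and to $2\gamma\delta H$, respectively, completes the proof. □

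**Proof of Theorem 4** We construct two MDPs that share an abstract MDP but call for opposite actions. Put
$$n=\Big\lfloor\min\Big\{\frac{\bar K}{24},\ \sqrt{\frac{\bar\sigma}{3\delta}},\ \frac{\gamma^2}{1-\gamma^2},\ \frac1\delta\Big\}\Big\rfloor\ge1,\qquad\alpha=\frac n{n+1},\qquad q=1-\frac\alpha{\gamma^2}\in[0,1).$$
Below, $x\in\{0,\dots,n\}$ is a level and $[y]=\min\{y,n\}$. The action $a$ and the labels $b,c,\ell,\tau$ are bits, and $*$ denotes a fresh uniform bit.

*Construction.* The base MDP alternates between decision and update states. The decision state $\mathsf d(x,c)$ pays $\delta x$ and moves to $\mathsf u(x,a\oplus c)$. The update state $\mathsf u(x,b)$ pays 0 and resets to $\mathsf d(0,*)$ with probability $q$. Otherwise it moves to $\mathsf d([x+j],*)$, where the increment $j$ is a uniform entry of the list $(0,1,b)$.

For $\theta\in\{0,1\}$, define $\mathrm M_\theta$ by the following table, in which $\beta=\tau\oplus\theta$ and primed states are decoys. The states $I,I',J$ reset to $R(0,*)$ with probability $q$, and otherwise move to a uniform entry of their list.

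| State | Type | Reward | Successors |
|---|---|---|---|
| $R(x,\ell)$ | $\mathsf d(x,\ell\oplus\theta)$ | $\delta x$ | $I(x,a\oplus\ell)$ |
| $I(x,\tau)$ | $\mathsf u(x,\beta)$ | $0$ | $R(x,*),\ R([x+1],*),\ R([x+\beta],*)$ |
| $I'(x,\tau)$ | $\mathsf u(x,\beta)$ | $0$ | $R([x+1-\beta],*),\ G(x,\tau,*),\ G(x,\tau,*)$ |
| $G(x,\tau,c)$ | $\mathsf d([x+\beta],c)$ | $\delta[x+\beta]$ | $J(x,\tau,a\oplus c)$ |
| $G'(x,\tau,c)$ | $\mathsf d([x+\beta],c)$ | $\delta[x+1-\beta]$ | $J(x,\tau,a\oplus c)$ |
| $J(x,\tau,b)$ | $\mathsf u([x+\beta],b)$ | $0$ | $G(x,\tau,*),\ G([x+1],\tau,*),\ G([x+b],\tau,*)$ |

Rewards lie in $[0,\delta n]\subseteq[0,1]$. The map $\phi$ merges each decoy with its unprimed partner and nothing else, so $K=12(n+1)\le\bar K$. Types evolve as in the base MDP. For $I'$, this holds because $(1-\beta,\beta,\beta)$ is a permutation of $(0,1,\beta)$. For $J$, it holds because $[[x+j]+\beta]=[[x+\beta]+j]$. By Lemma 4, each cluster has diameter at most $\delta$.

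*The abstract MDP.* The cluster $\{G,G'\}$ has reward $\delta(x+[x+1])/2$. In the absence of a reset, the cluster $\{I,I'\}$ moves to the clusters of $R(x,*)$, $R([x+1],*)$ and $G(x,\tau,*)$ with probability $1/3$ each. No other reward or transition involves $\theta$, so $\mathrm M_0$ and $\mathrm M_1$ have the same abstract MDP.

To bound its span, let $v^+$ and $v^-$ be the largest and smallest values of $V^*_\phi$ on decision clusters. Let $v_0$ be its mean at $R(0,*)$. Two Bellman steps give
$$v^+\le\delta n+\gamma^2qv_0+\alpha v^+,\qquad v^-\ge\gamma^2qv_0+\alpha v^-,$$
so $v^+-v^-\le\delta n(n+1)$. Update clusters have values in $[\gamma v^-,\gamma v^+]$, and $(1-\gamma)v^-\le\delta n$. Therefore $\sigma\le\delta n(n+2)\le\bar\sigma$.

*The loss.* Start at $R(0,*)$, so that only the states $R$ and $I$ are visited. At each state $R(x,\ell)$, a local refinement has the same input in both MDPs and so uses the same action distribution. Given no reset, the probability of increment 1 in a two-step round from $R(x,*)$ is
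$$p_\theta(x)=\tfrac13\big(1+\Pr(a\oplus\ell\oplus\theta=1)\big)\in[\tfrac13,\tfrac23].$$
In particular, $p_0(x)+p_1(x)=1$. A policy that knows $\theta$ attains $p\equiv2/3$.

Let $v(p)$ be the expected return with increment probabilities $p$. Let $X_t$ be the level after $t$ rounds of the process without resets, and let $t_i$ be its hitting time of level $i$. Splitting at the first reset gives
$$v(p)=\delta\,\mathbb E\sum_{t\ge0}\alpha^tX_t+\frac{\gamma^2-\alpha}{1-\alpha}\,v(p),\qquad\text{where}\quad\sum_{t\ge0}\alpha^tX_t=\frac1{1-\alpha}\sum_{i=1}^n\alpha^{t_i}.$$
Each $t_i$ is a sum of independent geometric variables. Hence
$$v(p)=\frac\delta{1-\gamma^2}\sum_{i=1}^nA_i(p),\qquad A_i(p)=\mathbb E\,\alpha^{t_i}=\prod_{x<i}\Big(1+\frac1{np(x)}\Big)^{-1}.\tag{14}$$

Both $A_i(p_0)$ and $A_i(p_1)$ are at most $A_i(2/3)=(1+\frac3{2n})^{-i}$. At least one of them is at most $(1+\frac2n)^{-i}$, because for $0<p<1$,
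$$\Big(1+\frac1{np}\Big)\Big(1+\frac1{n(1-p)}\Big)=1+\frac{n^{-1}+n^{-2}}{p(1-p)}\ge\Big(1+\frac2n\Big)^2.$$
For $i\le n$, the difference between these two upper bounds is
$$\Big(1+\frac2n\Big)^{-i}\Big(\Big(1+\frac1{2n+3}\Big)^i-1\Big)\ge\frac{\mathrm e^{-2}\,i}{2n+3}.$$
By (14), the expected losses in the two MDPs sum to at least
$$\frac\delta{1-\gamma^2}\cdot\frac{\mathrm e^{-2}\,n(n+1)}{2(2n+3)}\ge\frac{\delta H(n+1)}{20\,\mathrm e^2}.$$
One of them is therefore at least $\delta H(n+1)/300$.

Finally, $\gamma^2/(1-\gamma^2)\ge H/4$ and $1+\sqrt{2\bar\sigma/\delta}\le4\sqrt{\bar\sigma/(3\delta)}$. Thus $n+1\ge\frac1{24}\min\{\kappa(\bar K,\bar\sigma),1/\delta\}$, which gives the stated bound. □

**Proof of Theorem 5** We hide the unknown bit as before, but also make it slow to learn. We then use the change-of-measure argument familiar from bandit lower bounds [2].

*Construction.* Put $n=72k$, $p=k^2/H$ and $\nu=1/(3k)$. Levels now lie in $\mathbb Z/4n\mathbb Z$. The action, the labels and $\theta$ lie in $\{\pm1\}$, and $*$ is a fresh uniform sign.

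Let $w$ be the $4n$-periodic function with $w(x)=x$ on $[-n,n]$ and $w(x)=2n-x$ on $[n,3n]$. Put $g=\frac\delta2(n+w)$, which takes values in $[0,1]$. For a sign $b$, let $\xi_b$ equal $0,b,-b$ with probabilities $1-p$, $p(1+\nu)/2$ and $p(1-\nu)/2$.

The base state $(x,c)$ pays $g(x)$ and moves to $(x+\xi_{ac},*)$. The states of $\mathrm M_\theta$ are as follows.

- $R(x,\ell)$ has type $(x,\theta\ell)$, pays $g(x)$, and moves to $R(x+\xi_{\theta a\ell},*)$.
- Its decoy is identical, except that probability $2p\nu$ is transferred from $R(x+\theta a\ell,*)$ to $G(x,a\ell,*)$. This is possible because $\nu\le1/3$.
- $G(x,\tau,c)$ has type $(x+\theta\tau,c)$, pays $g(x+\theta\tau)$, and moves to $G(x+\xi_{ac},\tau,*)$.
- Its decoy is identical, except that it pays $g(x-\theta\tau)$.

Merging each core state with its decoy gives $24n=1728k$ clusters. By Lemma 4, they have diameter at most $\delta$. The cluster of $R(x,\ell)$ sends probability $p(1-\nu)/2$ to each of $R(x\pm1,*)$, probability $p\nu$ to $G(x,a\ell,*)$, and the rest to $R(x,*)$. The cluster of $G(x,\tau,c)$ pays $(g(x+1)+g(x-1))/2$. So the abstract MDP does not depend on $\theta$.

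*The loss with linear rewards.* Start at $R(0,*)$. Only the states $R$ are visited, and their rewards do not depend on $\theta$. Let $X_t\in\mathbb Z$ be the sum of the first $t$ increments, and let $a_i,\ell_i$ be the action and label at time $i$. Since $p\nu H=k/3$,
$$L_\theta:=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta X_t=\frac{\gamma k}3\sum_{i\ge0}\gamma^i\,\theta\,\mathbb E_\theta[a_i\ell_i].$$
The informed policy $a=\theta\ell$ has $L_\theta=\gamma kH/3$.

Now run one policy in both MDPs. Each transition adds $p\nu\ln\frac{1+\nu}{1-\nu}\le3p\nu^2=1/(3H)$ to the relative entropy between the two laws of the history. By Pinsker's inequality,
$$\tfrac12\big(\mathbb E_{+1}[a_i\ell_i]-\mathbb E_{-1}[a_i\ell_i]\big)\le\sqrt{i/(6H)}.$$
Jensen's inequality then gives $\frac12(L_{+1}+L_{-1})\le\gamma kH/(3\sqrt6)$. Since $\gamma\ge1/2$, for some $\theta$ the policy's $L_\theta$ is at least $kH/12$ below that of the informed policy.

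*The loss with the actual rewards.* For $x\in\mathbb Z$, we have $|w(x)-x|\le2\max\{|x|-n,0\}\le x^2/(2n)$. Under any policy, splitting $X_t$ into its martingale part and its drift gives $\mathbb EX_t^2\le2pt+2(p\nu t)^2$. Using $\sum_t\gamma^tt\le H^2$ and $\sum_t\gamma^tt^2\le2H^3$, we get
$$\sum_{t\ge0}\gamma^t\,\mathbb E|w(X_t)-X_t|\le\frac{3k^2H}{2n}=\frac{kH}{48}.$$
Applying this to the given policy and to the informed one leaves a loss of at least $\frac\delta2\big(\frac{kH}{12}-\frac{kH}{24}\big)=k\delta H/48$. □

To see the size of the improvement, take $\gamma=0.99$ and $\epsilon_B=2.5\times10^{-5}$ in the four-cluster example. The optimal value at each core state is 50. The original naive and smart refinements can lose arbitrarily close to 50 and 49.5. On the same instances, Theorem 2 limits the losses of the envelope refinements to 2 and 1.98.

Comparing Theorem 4 with Remark 4 shows where the remaining factor $\kappa$ comes from. A policy that is constant on clusters and loses at most $8\epsilon_B/(1-\gamma)^2$ always exists, but the averaged model may not contain enough information to identify one.

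## 5 Conclusions

We showed that regularizing the abstract value function replaces one horizon factor in the bisimulation suboptimality bounds of [12] by $\kappa$, with no further access to the original MDP. The cubic bounds are exact for the uncorrected policies, while the new bounds are minimax optimal among local refinements up to a universal constant. We have not determined the best value of that constant. For policies with memory, our lower bound matches only when the horizon is at least of order $K^2$ and the policy observes states and rewards. The optimal rate for shorter horizons, or for policies that also remember one-step models, remains open.
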